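\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\Yc}{\mathcal{Y}}
\newcommand{\Ic}{\mathcal{I}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\diam}{\operatorname{diam}}

\begin{document}
\title{Small Divisors and the Scalability Limits of Finite Abstractions of Quasi-Periodic Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

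\begin{abstract}
Delimpaltadakis and Gleizer bounded the size of finite abstractions from below by treating an abstraction as a cover of the set of trajectories. We show that, already for oscillators, no bound valid for covers has the right dependence on the time horizon, and we find the right one. Take an integrable twist map with $d$ degrees of freedom, bi-Lipschitz angle-frequency coordinates and a uniformly distributed initial state. For horizon $l\ge2$ and small average distortion $\eps^2$, a minimal cover has size of order $l^d\eps^{-2d}$. We prove that a minimal abstraction is larger by a factor of exact order $1+(l\eps^d)^{d/(d+1)}$. At any fixed small distortion, a sampled swinging pendulum needs order $l^{3/2}$ states, against order $l$ for covers. The excess arises because the cycles of an accurate abstraction are rational approximations of the frequency. For orthogonal linear systems on the ball with nonresonant frequencies, we express the minimal size at small distortion by a count of small divisors, up to constants depending only on the dimension. For irrational circle rotations we find the leading constant of the optimal distortion of partitions, in an explicit range of horizons. The size lower bounds allow overlapping cells of any shape, and partitions attain them.
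\end{abstract}

\section{Introduction}
A finite abstraction replaces a dynamical system by a finite graph whose paths account for all of its trajectories, so that a property verified on the graph holds for the system \cite{tabuada}. The cost of verification grows with the number of states. One would therefore like to know how many states are needed for a given accuracy over a given time horizon.

Delimpaltadakis and Gleizer \cite{dg} made this question precise and derived a lower bound from rate-distortion theory. Their argument uses the fact that the reachable sets of an $N$-state abstraction cover the system's trajectories by $N$ sets, and the bound holds for every such cover \cite[Remark 5]{dg}. For the doubling map they report that optimal covers and optimal abstractions perform equally well at suitable rates, and they propose covers as the route to minimal abstractions. An abstraction is more constrained than a cover, however. It must generate its reachable sets with the same graph at every step, so it has to keep track of time with its own states. Bounds for covers do not see the cost of doing so.

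\subsection*{Contributions}
We determine this cost for dynamics made of nonresonant torus rotations, with the distortion of \cite{dg}. We prove a lower bound in terms of a count of slowly rotating Fourier modes (Theorem~\ref{thm:lower}), and we construct abstractions whose size is bounded by the same count (Theorem~\ref{thm:upper}). For a uniformly distributed initial state, horizon $l\ge2$ and small average distortion $\eps^2$, we obtain the following laws.
\begin{enumerate}
\item For integrable twist maps with $d$ degrees of freedom and bi-Lipschitz angle-frequency coordinates, minimal abstractions and minimal covers have sizes
\[
N_{abs}\asymp \frac{l^d}{\eps^{2d}}+\Big(\frac l\eps\Big)^{d+\frac d{d+1}},\qquad N_{cov}\asymp\frac{l^d}{\eps^{2d}} .
\]
The lower bounds only need such coordinates on an invariant set of positive measure (Theorem~\ref{thm:twist}).
\item For orthogonal linear systems on the unit ball of $\R^{2d}$ with nonresonant frequencies, we determine $N_{abs}$ up to constants depending only on $d$. At fixed $\eps$ it lies between orders $l^{d/(d+1)}$ and $l$, while $N_{cov}$ stays bounded (Theorem~\ref{thm:lti}).
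\item For an irrational circle rotation, the least distortion of a partition into $N$ cells is $\frac13l^2\zeta^2(1+O(N/l))$ whenever $4N\le l\le1/(100\zeta)$. Here $\zeta$ is the distance from the frequency to the farther of its two Farey neighbours of order $N$ (Theorem~\ref{thm:circle}).
\end{enumerate}
On these systems, the bound of \cite[Thm.~V.2]{dg} can thus be improved by a power of the horizon, and the improved bounds are optimal up to constants.

\subsection*{Related work}
Small abstractions have been sought by optimizing the aspect ratio of a grid \cite{weber}, by synthesizing multi-resolution meshes \cite{coppola}, and by tuning cell boundaries against a finite-horizon error \cite{peper}. These are design methods. The closest lower bound is that of \cite{dg}. We know of no earlier matching bounds for the systems treated here.

The polynomial growth of trajectory covers of integrable systems is known. Afraimovich and Zaslavsky \cite{az} computed it for the twist map of the annulus. Marco \cite{marco} showed that, for systems in action-angle form, the exponent is the maximal rank of the frequency map. Our estimates of $N_{cov}$ are average-distortion versions of these facts, included for comparison.

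Several tools are classical. The description of the average drift of a graph by its simple cycles comes from the theory of rotation sets and symbolic images \cite{ziemian,osipenko}. Approximation of dynamics by towers goes back to Kakutani and Rokhlin, and was made quantitative in \cite{ks}. We select tower bases by the greedy rule of Krieger's marker lemma \cite{krieger}, and on the circle we use the two towers behind the three-gap theorem \cite{slater}. Lemma~\ref{lem:tube} is a form of the transference principle of Diophantine approximation \cite{cassels}. Finally, the exponent $3/2$ is the one found by Kruyswijk and Meijer \cite{km} for the sum of the smallest denominators of rationals in equal subintervals of $[0,1]$; see \cite{bm,artiles,marklof} for refinements and higher dimensions. Our contribution is to show that this arithmetic governs all abstractions, under an average distortion, and to attain the resulting bounds.

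\section{Preliminaries}

\subsection{Notation}
Let $\T^d=\R^d/\Z^d$, and let $\Lc$ denote Lebesgue measure. For vectors, $|\cdot|$ is the maximum norm and $|\cdot|_1$ is the $\ell_1$ norm. The representative of $\theta\in\T^d$ in $[-\frac12,\frac12)^d$ is $\langle\theta\rangle$, and $\|\theta\|:=|\langle\theta\rangle|$. A frequency $\omega\in\T^d$ is \emph{nonresonant} if $\|m\cdot\omega\|>0$ for all $m\in\Z^d\setminus\{0\}$. Almost every frequency is nonresonant.

The letters $c,C$ denote positive constants that may change from line to line. They depend only on $d$ unless stated otherwise. We write $a\asymp b$ for $cb\le a\le Cb$.

\subsection{Abstractions, covers and distortion}
Consider $x^+=f(x)$, where $f$ is a Borel map of a bounded metric space $(\Xc,\varrho)$. Fix a distribution of the initial state and an integer horizon $l\ge2$.

\begin{definition}[Abstraction]\label{def:abs}
An abstraction consists of a finite directed graph $(\Yc,\to)$, a nonempty cell $[y]\subseteq\Xc$ for each state $y\in\Yc$, and a Borel encoder $s:\Xc\to\Yc$, such that $x\in[s(x)]$ for all $x$ and
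\begin{equation}\label{eq:sound}
f([y])\subseteq\bigcup_{y':\,y\to y'}[y']\qquad\text{for all }y\in\Yc .
\end{equation}
It is \emph{partition-based} if the cells form a Borel partition of $\Xc$.
\end{definition}
Partition-based abstractions are those of \cite[Def.~III.2]{dg}. Overlapping cells accommodate simulation-based abstractions.

\begin{definition}[Trajectory cover]
A cover of size $N$ consists of sets $\Omega_1,\dots,\Omega_N\subseteq\Xc^l$ and a Borel encoder $s$ with $(f^tx)_{t=0}^{l-1}\in\Omega_{s(x)}$ for all $x$. Its distortion at $x$ is
\begin{equation}\label{eq:dist}
\Delta(x):=\sup_{(x_t)\in\Omega_{s(x)}}\ \frac1l\sum_{t=0}^{l-1}\varrho(f^tx,x_t)^2 ,
\end{equation}
and its average distortion is $D:=\mathbb E[\Delta(x)]$.
\end{definition}
An abstraction defines a cover: $\Omega_y$ is the union of the products $[y_0]\times\dots\times[y_{l-1}]$ over all paths with $y_0=y$. For the Euclidean metric, \eqref{eq:dist} is then the distortion of \cite{dg}.

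Let $N_{abs}(\eps,l)$ and $N_{cov}(\eps,l)$ be the least sizes of an abstraction and of a cover with $D\le\eps^2$. All abstractions that we construct are partition-based. Hence every estimate of $N_{abs}$ below also holds when only partitions are allowed.

\subsection{Quasi-periodic systems}
Let $\Ic$ be a bounded Borel subset of a Euclidean space, and let $\omega:\Ic\to\T^d$ be a Borel map. Our model system is
\begin{equation}\label{eq:model}
F(\theta,I)=(\theta+\omega(I),\,I),\qquad(\theta,I)\in\T^d\times\Ic .
\end{equation}
We call $\theta$ the angle and $I$ the action. The metric is $\varrho=\max\{\|\theta-\theta'\|,|I-I'|\}$. The initial distribution is $\Lc\otimes\nu$, where $\nu$ is any Borel probability measure on $\Ic$. Over the horizon $l$, two invariant tori are compared by
\[
\varrho_l(I,I'):=\max\{|I-I'|,\ l\,\|\omega(I)-\omega(I')\|\}.
\]

\section{Small divisors and a fundamental limit for abstractions}

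\subsection{A fundamental limit and its achievability}
Throughout, $\delta:=\eps/l$ is the drift per step that the accuracy $\eps$ tolerates. An abstraction with far fewer than $l$ states can run around one of its cycles for most of the horizon. If the cycle has length $q$, accuracy forces $\|q\omega\|\le Cq\delta$. Whether short cycles of this kind can reproduce the true motion depends on the small divisors $\|m\cdot\omega\|$.

\begin{definition}[Slow modes and the cost of a torus]
For $\omega\in\T^d$ and an integer $K\ge1$, put
\begin{align*}
Z_K(\omega)&:=\#\{m\in\Z^d:\ \|m\cdot\omega\|+\delta|m|_1\le1/K\},\\
W_{\eps,l}(\omega)&:=\min_{K\in\{1,\dots,l\}}K\,Z_K(\omega).
\end{align*}
\end{definition}
Thus $Z_K$ counts modes $e^{2\pi i m\cdot\theta}$ that turn at most once in $K$ steps, even if the frequency is changed by $\delta$. The mode $m=0$ always counts. We write $W$ when $\eps$ and $l$ are understood.

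\begin{theorem}[Small-divisor lower bound]\label{thm:lower}
Let $0<\eps\le1/48$, and consider an abstraction of \eqref{eq:model} with $D\le\eps^2/4$. There is a Borel set $\Ic'\subseteq\Ic$ with $\nu(\Ic')\ge1/2$ such that
\[
|\Yc|\ \ge\ c\sum_{I\in\Fc}W_{\eps,l}(\omega(I))
\]
for every set $\Fc\subseteq\Ic'$ whose points have nonresonant frequencies and pairwise $\varrho_l$-distances greater than $48\eps$.
\end{theorem}

\begin{theorem}[Achievability]\label{thm:upper}
Let $0<\eps\le1$. Let $\Fc\subseteq\Ic$ be a finite set such that every action is within $\varrho_l$-distance $\eps$ of $\Fc$. Then \eqref{eq:model} has a partition-based abstraction with
\[
|\Yc|\ \le\ C\sum_{I\in\Fc}W_{\eps,l}(\omega(I)),
\]
such that $\varrho(F^tx,x')\le C\eps$ for every path $y_0\to\dots\to y_t$ with $t<l$, every $x\in[y_0]$ and every $x'\in[y_t]$.
\end{theorem}

The lower bound assumes accuracy only on average over time and over initial states. The construction is accurate at every time and from every initial state. Its states are counters, which record the time since the orbit last visited a marked set. Within each group of nearby tori, error is added only when the counter is reset. All proofs are in Section~\ref{sec:proofs}.

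\subsection{Interpretation and calculus for Theorem \ref{thm:lower}}

\begin{proposition}[Estimating $W$]\label{prop:W}
Let $0<\eps\le1$ and $W_*:=\eps^{-d}+(l/\eps)^{d/(d+1)}$.
\begin{enumerate}
\item For every $\omega$, we have $cW_*\le W(\omega)\le Cl\eps^{-d}$.
\item $\int_{\T^d}W(\omega)\,\mathrm d\omega\le CW_*$.
\item If $\|m\cdot\omega\|\ge c_\omega|m|_1^{-d}$ for all $m\ne0$, with $c_\omega>0$, then $W(\omega)\le C(1+1/c_\omega)W_*$.
\item If $\|\omega\|\le\delta$, then $W(\omega)\ge cl\eps^{-d}$.
\item For $\lambda\ge1$, we have $W_{\lambda\eps,l}\le W_{\eps,l}\le C\lambda^{d+1}W_{\lambda\eps,l}$.
\end{enumerate}
\end{proposition}

The term $\eps^{-d}$ is the cost of locating a point on the torus, which a cover also pays. The second term of $W_*$ is the cost of keeping time. It dominates once $l$ exceeds $\eps^{-d}$, which is the order of the mean recurrence time to an $\eps$-ball.

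\begin{remark}[On nonresonance]
Theorem~\ref{thm:lower} fails without nonresonance. For $\omega=0$, a grid of $C\eps^{-d}$ cells with self-loops serves one torus for every horizon. By item~4, an arbitrarily small nonresonant rotation raises the necessary size by a factor of order $l$.
\end{remark}

\subsection{Sharp size-accuracy laws in Euclidean space}
We now return to the setting of \cite{dg}. In this subsection $\Xc\subseteq\R^{2d}$ is compact and has positive volume, the metric is Euclidean, and the initial state is uniform on $\Xc$.

\begin{assumption}[A twist family]\label{as:twist}
The map $f$ is injective. There are a compact set $\Ic\subseteq\R^d$ of positive measure and a bi-Lipschitz embedding $\Phi:\T^d\times\Ic\to\Xc$ with $f(\Phi(\theta,I))=\Phi(\theta+I,I)$. We write $\eta$ for the probability of the complement of the image of $\Phi$.
\end{assumption}

\begin{theorem}[Twist maps]\label{thm:twist}
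Under Assumption~\ref{as:twist}, there are $c,C,\eps_0>0$, depending only on $\Xc$ and $\Phi$, with the following properties. For all $l\ge2$ and $0<\eps\le\eps_0$,
\begin{equation}\label{eq:twist}
\begin{aligned}
N_{abs}(\eps,l)&\ge c\,l^d\eps^{-2d}\big(1+(l\eps^d)^{\frac d{d+1}}\big),\\
N_{cov}(\eps,l)&\ge c\,l^d\eps^{-2d}.
\end{aligned}
\end{equation}
Both inequalities hold in reverse, with $C$ in place of $c$, for all $l\ge2$ and $0<\eps\le1$ such that $\eps^2\ge2\eta\diam(\Xc)^2$. In particular, both are sharp for all $\eps\le\eps_0$ when $\eta=0$.
\end{theorem}

\begin{example}[Nonlinear oscillators]
Let $z_j^+=e^{2\pi i|z_j|^2}z_j$ on the set of $z\in\mathbb C^d$ with $1\le|z_j|^2\le2$ for all $j$. Assumption~\ref{as:twist} holds with $\Phi(\theta,I)_j=\sqrt{I_j}\,e^{2\pi i\theta_j}$ and $\eta=0$. For $d=1$,
\[
N_{abs}\asymp l/\eps^{2}+(l/\eps)^{3/2},\qquad N_{cov}\asymp l/\eps^2 .
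\]
With $N=\lfloor cl^{3/2}\rfloor$ states and $c$ small, the distortion of every abstraction stays above a positive constant as $l\to\infty$. Covers of that size achieve $O(l^{-1/2})$. Any lower bound valid for covers, including \cite[Thm.~V.2]{dg}, is therefore too small here by a factor of order at least $\sqrt l$.
\end{example}

\begin{remark}[Near-integrable systems]
The set $\Ic$ may be a Cantor set. This is the form in which KAM theory \cite{poschel} supplies invariant tori for small smooth perturbations of analytic, nondegenerate integrable Hamiltonians. The lower bounds \eqref{eq:twist} require no information about the motion between the tori.
\end{remark}

\begin{theorem}[Marginally stable linear systems]\label{thm:lti}
Let $\Xc$ be the unit ball of $\R^{2d}$, and let $f$ be an orthogonal linear map with eigenvalues $e^{\pm2\pi i\omega_j}$, $j=1,\dots,d$, where $\omega$ is nonresonant. For all $l\ge2$ and $0<\eps\le\eps_0$,
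\[
N_{abs}(\eps,l)\asymp\eps^{-d}\,W_{\eps,l}(\omega),\qquad N_{cov}(\eps,l)\asymp\eps^{-2d}.
\]
The constants and $\eps_0>0$ depend only on $d$.
\end{theorem}
For instance, the golden mean satisfies item~3 of Proposition~\ref{prop:W}. The corresponding rotation of the disc needs order $\eps^{-2}+\sqrt l\,\eps^{-3/2}$ states. By item~1, no irrational rotation of the disc needs fewer, up to a constant.

\subsection{A relaxed lower bound for systems with a phase}
The last bound of this section has explicit constants. It needs neither invertibility nor any assumption on the initial distribution.

\begin{proposition}\label{prop:phase}
Suppose that $\Theta:\Xc\to\T^d$ is $\kappa$-Lipschitz and satisfies $\Theta(f(x))=\Theta(x)+\omega$, with $\omega$ nonresonant. For any initial distribution and $0<\kappa\eps\le1/48$,
\[
N_{abs}(\eps,l)\ge\min\Big\{\frac l4,\ \frac1{d+1}\Big(\frac l{48\kappa\eps}\Big)^{\frac d{d+1}}\Big\}.
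\]
\end{proposition}
This applies to dissipative oscillators too. For irrational $\omega$, the map $z^+=e^{2\pi i\omega}z/\sqrt{|z|}$ on $\frac12\le|z|\le2$ has an attracting circle, and it needs at least order $\sqrt l$ states at fixed small distortion.

\section{Examples}

\subsection{The circle rotation}
On the circle we can also identify the leading constant. Consider $\theta^+=\theta+\omega$ on $\T$, with $\omega\in(0,1)$ irrational, the metric $\|\cdot\|$ and a uniform initial state. Let $p_-/q_-<\omega<p_+/q_+$ be the nearest reduced fractions on either side of $\omega$ with denominators at most $N$. Put
\[
\zeta:=\max\{\omega-p_-/q_-,\ p_+/q_+-\omega\}.
\]

\begin{theorem}[Optimal distortion on the circle]\label{thm:circle}
Let $D_{abs}$ be the infimum of $D$ over partition-based abstractions with at most $N$ states. If $4N\le l\le1/(100\zeta)$, then
\[
\Big(1-\frac Nl\Big)^3\ \le\ \frac{3D_{abs}}{l^2\zeta^2}\ \le\ \Big(1+\frac{3N}l\Big)^3 .
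\]
The upper bound is achieved by a partition into arcs.
\end{theorem}

Take $\omega=(\sqrt5-1)/2$, $N=987$ and $l=8000$. The neighbours are $377/610$ and $610/987$, so $\zeta\approx1.202\cdot10^{-6}$. The theorem gives $2\cdot10^{-5}\le D_{abs}\le8\cdot10^{-5}$. The cover that groups trajectories by $N$ equal initial arcs has $D=7/(12N^2)<6\cdot10^{-7}$, whatever the horizon.

\subsection{The sampled pendulum}
Let $H(\varphi,p)=p^2/2+1-\cos\varphi$. Let $\Xc$ be the component of $\{H\le H_0\}$ around the origin, where $0<H_0<2$, with a uniform initial state. Let $f$ be the time-$h$ map of the flow, for any $h>0$.

The period $T(H)$ has positive derivative, so $I=h/T(H)$ is a smooth coordinate across the orbits. Take as $\theta$ the time along an orbit, measured from the positive $p$-axis and divided by $T(H)$. Every annulus $\Xc\cap\{H\ge H_1\}$ with $0<H_1<H_0$ is then a twist family, and $\eta\to0$ as $H_1\to0$. Apply the lower bounds of Theorem~\ref{thm:twist} with one fixed $H_1$, and the upper bounds with $H_1$ chosen according to $\eps$. For every sufficiently small fixed $\eps$, we obtain
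\[
N_{abs}(\eps,l)\asymp l^{3/2},\qquad N_{cov}(\eps,l)\asymp l,
\]
with constants depending on $\eps$, $h$ and $H_0$.

\section{Conclusion and Future Research}
For integrable twist maps and nonresonant orthogonal systems, we have determined the minimal size of abstractions up to constants, jointly in the accuracy and the horizon. For twist maps, covers predict this size correctly until the horizon reaches order $\eps^{-d}$. Beyond that point the size is set by the cycles that the graph must contain, and it exceeds the size of covers by a power of the horizon.

Three questions remain open here. The leading constant is determined only for circle rotations. The cells of Theorem~\ref{thm:upper} need not be convex, and we do not know the optimal size under a convexity constraint. Finally, we have not treated control inputs, which can correct the phase and may change the exponents.

\section{Technical Results and Proofs}\label{sec:proofs}
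We begin with two facts about the torus.

\begin{lemma}[Linear drift]\label{lem:drift}
Let $a,b\in\T^d$, let $L\ge2$ be an integer, and suppose that $\frac1L\sum_{j=0}^{L-1}\|a+jb\|\le r\le\frac1{16}$. Then $\|b\|\le12r/L$ and $\|a\|\le13r$.
\end{lemma}
\begin{proof}
Let $1\le k\le L/2$. Summing $\|kb\|\le\|a+jb\|+\|a+(j+k)b\|$ over $0\le j<L-k$ gives $\|kb\|\le4r$. We claim that $k\|b\|\le4r$. This holds for $k=1$. If it holds for $k-1$, then $k\|b\|\le8r\le\frac12$, so $k\|b\|=\|kb\|\le4r$. Taking $k=\lfloor L/2\rfloor\ge L/3$ bounds $\|b\|$. Averaging $\|a\|\le\|a+jb\|+L\|b\|$ over $j$ bounds $\|a\|$.
\end{proof}

Fix $\omega$, $\delta>0$ and an integer $K\ge1$. Define the orbit tubes
\[
\Tc_b:=\{k\omega+u:\ k\in\Z,\ |k|\le bK,\ \|u\|\le bK\delta\}\subseteq\T^d .
\]
They satisfy $\Tc_b=-\Tc_b$ and $\Tc_b+\Tc_{b'}\subseteq\Tc_{b+b'}$. Put $\sigma(m):=K(\|m\cdot\omega\|+\delta|m|_1)$ and $n(\lambda):=\#\{m\in\Z^d:\sigma(m)\le\lambda\}$, so that $n(1)=Z_K(\omega)$.

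\begin{lemma}[Tubes and slow modes]\label{lem:tube}
For $\lambda\ge\lambda'>0$,
\begin{equation}\label{eq:doubling}
n(\lambda)\le C(\lambda/\lambda')^{d+1}n(\lambda').
\end{equation}
Moreover, $\Lc(\Tc_3)\le C/Z_K(\omega)$ and $\Lc(\Tc_{d+1})\ge c/Z_K(\omega)$.
\end{lemma}
\begin{proof}
The map $m\mapsto K(\delta m,\langle m\cdot\omega\rangle)$ sends $\{\sigma\le\lambda\}$ into $[-\lambda,\lambda]^{d+1}$. Divide this cube into at most $C(\lambda/\lambda')^{d+1}$ cubes of side at most $\lambda'/(d+1)$. If $m$ and $m'$ land in the same small cube, then $\sigma(m-m')\le\lambda'$. Each small cube therefore receives at most $n(\lambda')$ vectors. This proves \eqref{eq:doubling}.

If $\sigma(m)\le1/18$ and $\theta\in\Tc_3$, then $\|m\cdot\theta\|\le3\sigma(m)\le1/6$, so $\cos(2\pi m\cdot\theta)\ge1/2$. The $m$-th Fourier coefficient of the indicator of $\Tc_3$ then has modulus at least $\Lc(\Tc_3)/2$. Parseval's identity gives $n(1/18)\Lc(\Tc_3)^2/4\le\Lc(\Tc_3)$. Together with \eqref{eq:doubling}, this is the upper bound.

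Let $g$ be the density on $\T^d$ of $k\omega+u$, where $k$ and $u$ are independent and uniform on $\{0,\dots,K-1\}$ and $[-K\delta,K\delta]^d$. Then
\[
|\hat g(m)|\le\min\Big\{1,\frac1{2K\|m\cdot\omega\|},\frac1{2\pi K\delta|m|}\Big\}.
\]
One of the two summands of $\sigma(m)$ is at least $\sigma(m)/2$, so $|\hat g(m)|\le\min\{1,d/\sigma(m)\}$. The $(d+1)$-fold convolution $G$ of $g$ is a probability density supported in $\Tc_{d+1}$. By Parseval's identity and \eqref{eq:doubling},
\[
\int G^2\le n(1)+\sum_{j\ge0}n(2^{j+1})\,(d\,2^{-j})^{2d+2}\le Cn(1).
\]
The Cauchy--Schwarz inequality gives $1\le\Lc(\Tc_{d+1})\int G^2$, and the lower bound follows.
\end{proof}

For the next three lemmas, fix an abstraction of \eqref{eq:model} and $0<\eps\le1/48$. By \eqref{eq:sound}, for each $z\in[y]$ there is an infinite path $y=y_0\to y_1\to\cdots$ with $F^tz\in[y_t]$ for all $t$. We say that this path \emph{follows} $z$. In particular, every finite path can be extended.

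Call $x$ \emph{accurate} if $\Delta(x)\le\eps^2$. By the Cauchy--Schwarz inequality, an accurate point satisfies
\begin{equation}\label{eq:acc}
\sum_{t=0}^{l-1}\varrho(F^tx,x_t)\le l\eps
\end{equation}
for every path $(y_t)$ from $s(x)$ and all choices $x_t\in[y_t]$. Let $V(x)$ be the set of states reachable from $s(x)$ in at most $\lfloor l/4\rfloor$ steps.

Given $x=(\theta,I)$, write $\omega=\omega(I)$ and $e(k):=\langle k\omega\rangle$. Fix a path $(y_t)$ from $s(x)$ that follows $x$, and erase its loops as they form. That is, start from $\gamma_0=(y_0)$. If $y_{t+1}$ does not occur in $\gamma_t$, append it to obtain $\gamma_{t+1}$. Otherwise, cut $\gamma_t$ back to the occurrence of $y_{t+1}$; this erases a simple cycle, possibly a self-loop. Then $\gamma_t$ is a simple path from $y_0$ to $y_t$. Let $k_t$ be its number of edges, and put
\[
E_t:=e(t-k_t).
\]

\begin{lemma}[Cycles]\label{lem:cycles}
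Let $x$ be accurate, with $v:=|V(x)|\le l/4$.
\begin{enumerate}
\item The set $V(x)$ is closed under transitions, so $k_t<v$ for all $t$.
\item Every simple cycle in $V(x)$, of length $q$, satisfies $|e(q)|\le48q\delta$.
\item $|E_t|\le2\eps$ for all $t\ge0$.
\item If the step from $t$ to $t+1$ erases a cycle of length $q$, then $E_{t+1}=E_t+e(q)$. Otherwise $E_{t+1}=E_t$.
\end{enumerate}
\end{lemma}
\begin{proof}
1) The sets of states reachable in at most $j$ steps grow strictly with $j$ until they are closed under transitions. Strict growth up to $j=\lfloor l/4\rfloor$ would give $v>l/4$.

2) Reach the cycle at a time $t_0<v$ and stay on it. Within the horizon there are $L=\lfloor(l-t_0)/q\rfloor$ full turns. Since $q\le v$, we have $Lq\ge l/2$ and $L\ge2$. Choose one point in each cell of the cycle, with angles $\phi_0,\dots,\phi_{q-1}$. By \eqref{eq:acc},
\[
\sum_{i=0}^{q-1}\sum_{j=0}^{L-1}\|\theta+(t_0+i)\omega-\phi_i+jq\omega\|\le l\eps .
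\]
For some $i$, the inner sum is at most $2L\eps$. Lemma~\ref{lem:drift} gives $\|q\omega\|\le24\eps/L\le48q\delta$.

3) Consider the path $\gamma_t$ continued by $y_{t+1},y_{t+2},\dots$. At time $k_t+j$, its cell contains $F^{t+j}x$. This point is at distance $|E_t|$ from $F^{k_t+j}x$. By \eqref{eq:acc}, $(l-k_t)|E_t|\le l\eps$, and $k_t<l/4$. Note that $t$ may be far larger than $l$.

4) The integer $t-k_t$ increases by $q$ in the first case and is unchanged in the second. In the first case, $E_{t+1}-E_t-e(q)$ is an integer vector. By items 2 and 3, its norm is at most $4\eps+12\eps<1$, so it is zero.
\end{proof}

\begin{lemma}[One small divisor]\label{lem:divisor}
Let $x$ be accurate, and let $m\in\Z^d$ satisfy $\|m\cdot\omega\|>0$. Then
\[
|V(x)|\ge\min\Big\{\frac l4,\ \frac1{\|m\cdot\omega\|+48\delta|m|_1}\Big\}.
\]
\end{lemma}
\begin{proof}
Suppose that $v=|V(x)|$ is smaller than both numbers, and put $\beta:=\langle m\cdot\omega\rangle\ne0$. For a simple cycle of length $q$ in $V(x)$, the number $m\cdot e(q)-q\beta$ is an integer. By Lemma~\ref{lem:cycles}, its modulus is at most $v(48\delta|m|_1+|\beta|)<1$. Hence $m\cdot e(q)=q\beta$.

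Item~4 of that lemma now gives $m\cdot E_t=(t-k_t)\beta$ for all $t$, by induction. The left side is bounded by item~3. The right side is unbounded, since $k_t<v$. This is a contradiction.
\end{proof}

\begin{lemma}[Shared states]\label{lem:merge}
Let $x=(\theta,I)$ and $x'=(\theta',I')$ be accurate, with $V(x)\cap V(x')\ne\emptyset$. Then $\varrho_l(I,I')\le48\eps$. If $I=I'$, then $\theta-\theta'\in\Tc_3$, where the tube is formed with $\omega(I)$ and $K=l$.
\end{lemma}
\begin{proof}
Let $y$ be reached from $s(x)$ in $a$ steps and from $s(x')$ in $a'$ steps, where $a,a'\le\lfloor l/4\rfloor$. Continue both paths by following the same point of $[y]$. Put $L=l-\lfloor l/4\rfloor\ge\max\{2,3l/4\}$. By \eqref{eq:acc} and the triangle inequality,
\[
\frac1L\sum_{j=0}^{L-1}\varrho(F^{a+j}x,F^{a'+j}x')\le\frac{2l\eps}L\le3\eps\le\frac1{16}.
\]
Thus $|I-I'|\le3\eps$, and Lemma~\ref{lem:drift} gives $\|\omega(I)-\omega(I')\|\le36\eps/L\le48\delta$. If $I=I'$, every summand equals $\|\theta-\theta'+(a-a')\omega(I)\|$, which is therefore at most $3l\delta$.
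\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:lower}}]
By Markov's inequality, the inaccurate points have probability at most $1/4$. Let $G_I$ be the set of angles $\theta$ for which $(\theta,I)$ is accurate, and let $\Ic':=\{I:\Lc(G_I)\ge1/2\}$. Fubini's theorem gives $\nu(\Ic')\ge1/2$.

For $I\in\Fc$, put $V_I:=\bigcup_{\theta\in G_I}V(\theta,I)$. These sets are pairwise disjoint by Lemma~\ref{lem:merge}. It remains to prove $|V_I|\ge cW(\omega)$, where $\omega=\omega(I)$. Let
\[
\Psi:=\max_{m\ne0}\big(\|m\cdot\omega\|+\delta|m|_1\big)^{-1}.
\]
Taking for $m$ a coordinate vector shows that $\Psi\ge1$. By nonresonance and Lemma~\ref{lem:divisor}, every $\theta\in G_I$ satisfies
\[
|V(\theta,I)|\ge\min\{l,\Psi\}/48 .
\]

If $\Psi<l$, then $K=\lfloor\Psi\rfloor+1$ is at most $l$ and has $Z_K(\omega)=1$. Hence $W(\omega)\le2\Psi\le96|V_I|$.

If $\Psi\ge l$, take $K=l$. Choose angles $\theta_1,\theta_2,\ldots\in G_I$ successively, each outside the sets $\theta_i+\Tc_3$ of the earlier ones. At least $1/(2\Lc(\Tc_3))$ angles can be chosen, and this is at least $cZ_l(\omega)$ by Lemma~\ref{lem:tube}. The sets $V(\theta_i,I)$ are pairwise disjoint by Lemma~\ref{lem:merge}. Hence $|V_I|\ge c\,lZ_l(\omega)\ge cW(\omega)$.
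\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:upper}}]
Order $\Fc$, and assign each action to the first point of $\Fc$ within $\varrho_l$-distance $\eps$. Let $P$ be the Borel set assigned to $I_0\in\Fc$, and let $\omega_0=\omega(I_0)$. Then $\|\omega(I)-\omega_0\|\le\delta$ on $P$. The set $\T^d\times P$ is invariant, so we may treat it on its own. Choose $K\le l$ with $KZ_K(\omega_0)=W(\omega_0)$, form the tubes with $\omega_0$ and $K$, and put $b:=2d+2$.

\emph{Bases.} Take a maximal family of pairwise disjoint translates $\theta_j+\Tc_{d+1}$, $j=1,\dots,J$. By Lemma~\ref{lem:tube}, $J\le CZ_K(\omega_0)$. By maximality, the sets $\theta_j+\Tc_b$ cover $\T^d$. So each $x\in\T^d\times P$ has an iterate $F^kx$, with $|k|\le bK$, whose angle is within $2bK\delta$ of some $\theta_j$.

Partition $\T^d$ into finitely many half-open cubes of side at most $\delta$. Let $U_1,\dots,U_p$ be those that contain a point within $2bK\delta$ of some $\theta_j$. Fix such an index $j(i)$ for each $U_i$.

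\emph{Markers.} Define successively
\[
M_i:=(U_i\times P)\setminus\bigcup_{i'<i}\ \bigcup_{|t|<K}F^t(M_{i'}),\qquad M:=\bigcup_iM_i .
\]
This definition ensures that
\begin{equation}\label{eq:marker}
z\in M_i,\quad F^tz\in M_{i'},\quad|t|<K\ \implies\ i=i'.
\end{equation}
It also ensures that each point of $U_i\times P$ is fewer than $K$ steps, forward or backward, from $M$. Hence each $x\in\T^d\times P$ is fewer than $(b+1)K$ steps from $M$. Applying this to $F^{-(b+1)K}x$ shows that
\[
k(x):=\min\{k\ge0:F^{-k}x\in M\}<(2b+2)K .
\]

\emph{The abstraction.} Put $s(x):=(j(i),k(x))$, where $F^{-k(x)}x\in M_i$. The cells are the nonempty level sets of $s$. The transitions are the pairs $s(x)\to s(Fx)$. There are at most $(2b+2)KJ\le CW(\omega_0)$ states.

Give the state $(j,k)$ the nominal angle $\phi(j,k):=\theta_j+k\omega_0$. The angle of any point of its cell differs from $\phi(j,k)$ by at most
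\[
(2b+1)K\delta+k\delta\le aK\delta,\qquad a:=4b+3 .
\]

\emph{Error of one transition.} We claim that every transition $(j,k)\to(j',k')$ satisfies
\begin{equation}\label{eq:slip}
\|\phi(j',k')-\phi(j,k)-\omega_0\|\le(2a+1)\,\delta\,(k+1-k').
\end{equation}
Let $x=(\theta,I)$ realize the transition. There are three cases.
\begin{itemize}
\item If $Fx\notin M$, then $(j',k')=(j,k+1)$ and both sides vanish.
\item If $Fx\in M$ and $k+1\ge K$, then $k'=0$. Comparing with the angles of $x$ and $Fx$ bounds the left side by $2aK\delta+\delta\le(2a+1)(k+1)\delta$.
\item If $Fx\in M$ and $k+1<K$, then $k'=0$. By \eqref{eq:marker}, $F^{-k}x$ and $Fx$ lie in the same $M_i$. So $j'=j$ and $\|(k+1)\omega(I)\|\le\delta$. The left side equals $\|(k+1)\omega_0\|\le(k+2)\delta$.
\end{itemize}
This proves \eqref{eq:slip}.

\emph{Error of a path.} Along a path $y_0\to\dots\to y_t$ with $t<l$, the right side of \eqref{eq:slip} telescopes. Since $K\le l$,
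\[
\|\phi(y_t)-\phi(y_0)-t\omega_0\|\le(2a+1)\delta\big(t+(2b+2)K\big)\le C\eps .
\]
For $x\in[y_0]$ and $x'\in[y_t]$, the angles of $F^tx$ and $x'$ thus differ by at most $C\eps+2aK\delta+t\delta\le(C+2a+1)\eps$. Their actions differ by at most $2\eps$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:W}}]
1) The tube $\Tc_{d+1}$ has measure at most $CK(K\delta)^d$. Lemma~\ref{lem:tube} therefore gives $KZ_K\ge c(K\delta)^{-d}$, which is at least $c\eps^{-d}$ for $K\le l$. Since also $KZ_K\ge K$,
\[
KZ_K\ge K^{\frac d{d+1}}\big(c(K\delta)^{-d}\big)^{\frac1{d+1}}=c^{\frac1{d+1}}\delta^{-\frac d{d+1}} .
\]
This proves the lower bound. For the upper bound, take $K=l$ and note that every counted $m$ has $|m|_1\le1/\eps$.

2) Take $K=\min\{l,\lceil\delta^{-d/(d+1)}\rceil\}$. Then $K\delta\le1$ and $K+(K\delta)^{-d}\le3W_*$. At most $(3/(K\delta))^d$ vectors satisfy $|m|_1\le1/(K\delta)$. For each $m\neq0$, the set of $\omega$ with $\|m\cdot\omega\|\le1/K$ has measure at most $2/K$. Hence $\int KZ_K\le K+2(3/(K\delta))^d\le CW_*$.

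3) Take the same $K$. Two distinct counted vectors satisfy $|m-m'|_1\le2/(K\delta)$. So the numbers $\langle m\cdot\omega\rangle\in[-1/K,1/K]$ are at least $c_\omega(K\delta/2)^d$ apart. This gives $KZ_K\le K+(2/c_\omega)(2/(K\delta))^d$.

4) Every $m$ with $|m|_1\le1/(2K\delta)$ is counted. Hence $KZ_K\ge cK^{1-d}\delta^{-d}\ge cl\eps^{-d}$ for $K\le l$.

5) The count $Z_K$ is nonincreasing in $\delta$. Conversely, a vector counted with $\delta$ satisfies $K(\|m\cdot\omega\|+\lambda\delta|m|_1)\le\lambda$. Apply \eqref{eq:doubling} with $\lambda\delta$ in place of $\delta$ and with $\lambda'=1$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorems \ref{thm:twist} and \ref{thm:lti}}]
We first estimate both sizes for the model \eqref{eq:model}, with $\Ic\subseteq\R^d$ of positive measure and $\nu$ uniform. Constants may now depend on $\Ic$. In the twist case, $\omega(I)=I\bmod1$ and we put $r:=\delta$. In the linear case, $\omega$ is constant and nonresonant, and we put $r:=\eps$. In both cases, $|I-I'|\le r$ implies $\varrho_l(I,I')\le\eps$. For the lower bounds we assume $\eps\le1/96$, so that also
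\begin{equation}\label{eq:ball}
\varrho_l(I,I')\le48\eps\ \implies\ |I-I'|\le48r .
\end{equation}

\emph{Abstractions, lower bound.} Let $D\le\eps^2/4$, and take $\Ic'$ from Theorem~\ref{thm:lower}. Almost all of its points have nonresonant frequency. By \eqref{eq:ball}, a greedy choice gives an admissible set $\Fc$ with at least $cr^{-d}$ points. So $|\Yc|\ge c\eps^{-d}W(\omega)$ in the linear case. In the twist case, item~1 of Proposition~\ref{prop:W} gives
\[
|\Yc|\ge c\delta^{-d}W_*=c\,l^d\eps^{-2d}\big(1+(l\eps^d)^{\frac d{d+1}}\big).
\]

\emph{Abstractions, upper bound.} In the linear case, apply Theorem~\ref{thm:upper} with $|\Fc|\le C\eps^{-d}$. In the twist case, enlarge $\Ic$ to a cube $Q$ with integer vertices, and divide $Q$ into equal cubes of side between $\delta/2$ and $\delta$. In each of these, pick a point at which $W$ is at most its mean over that cube. By item~2 of Proposition~\ref{prop:W}, the chosen values of $W$ sum to at most $(2/\delta)^d\int_QW\le C\delta^{-d}W_*$. Apply Theorem~\ref{thm:upper} and restrict the abstraction to $\T^d\times\Ic$. In both cases $\Delta\le C\eps^2$ everywhere.

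\emph{Covers.} Group the true trajectories by initial boxes of side at most $\eps$ in $\theta$ and $r$ in $I$. This is a cover of size at most $C(\eps r)^{-d}$ with $\Delta\le4\eps^2$.

Conversely, take a cover with $D\le\eps^2/4$. The points with $\Delta(x)\le\eps^2$ have probability at least $3/4$. Let $x$ be one of them, and let $s(x')=s(x)$. The trajectories of $x$ and $x'$ are at mean distance at most $\eps$. Lemma~\ref{lem:drift} gives $\|\theta-\theta'\|\le13\eps$ and $\varrho_l(I,I')\le12\eps$. By \eqref{eq:ball}, the index $s(x)$ has probability at most $C(\eps r)^d$. The cover therefore has size at least $c(\eps r)^{-d}$.

\emph{Transfer to $\Xc$.} Let $\Phi:\T^d\times\Ic\to\Xc$ be injective and Lipschitz, with $f\circ\Phi=\Phi\circ F$. Let $\Xc_0$ be its image, and let $\eta$ be the probability of $\Xc\setminus\Xc_0$. Constants may now also depend on $\Xc$ and $\Phi$.

Since $f(\Xc_0)=\Xc_0$ and $f$ is injective, $\Xc\setminus\Xc_0$ is forward invariant. Map the cells constructed above by $\Phi$; their images are Borel because $\Phi$ is injective. Add $\Xc\setminus\Xc_0$, if nonempty, as one cell with a self-loop. The result is a partition-based abstraction of $f$ with $D\le C\eps^2+\eta\diam(\Xc)^2$.

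Suppose that $\Phi^{-1}$ is Lipschitz too. Given an abstraction of $f$, take the cells $\Phi^{-1}([y])$ and the encoder $s\circ\Phi$, and delete the states whose cells become empty. Property \eqref{eq:sound} is preserved. Distances grow by at most a constant factor, and $\Lc(B)\le C\Lc(\Phi(B))$ for Borel sets $B$. Hence $D$ grows by at most a constant factor. Both transfers apply in the same way to covers.

Replacing $\eps$ by suitable constant multiples now proves Theorem~\ref{thm:twist}.

For Theorem~\ref{thm:lti}, choose orthonormal coordinates in which $f(z)_j=e^{2\pi i\omega_j}z_j$ on $\mathbb C^d$, and let $\Phi(\theta,I)_j=I_je^{2\pi i\theta_j}$. For the upper bounds, take $\Ic=\{I\in(0,1]^d:\sum_jI_j^2\le1\}$. Then $\Phi$ is injective and Lipschitz, and $\eta=0$. For the lower bounds, take $\Ic=[\frac1{2\sqrt d},\frac1{\sqrt d}]^d$, on which $\Phi$ is bi-Lipschitz. These choices depend only on $d$. Item~5 of Proposition~\ref{prop:W} absorbs the rescaling of $\eps$.
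\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:phase}}]
If $D\le\eps^2$, some $x$ has $\Delta(x)\le\eps^2$. The sets $\Theta([y])$ satisfy \eqref{eq:sound} for the rotation by $\omega$. The point $\Theta(x)$, with initial state $s(x)$, satisfies \eqref{eq:acc} with $\kappa\eps$ in place of $\eps$. The proofs of Lemmas~\ref{lem:cycles} and~\ref{lem:divisor} use nothing else. With $\delta':=48\kappa\eps/l\le1$, they give, for every $m\ne0$,
\[
|\Yc|\ge\min\{l/4,\ (\|m\cdot\omega\|+\delta'|m|_1)^{-1}\}.
\]
Put $Q=\lfloor(\delta')^{-1/(d+1)}\rfloor\ge1$. Two of the points $m\cdot\omega$ with $m\in\{0,\dots,Q\}^d$ are within $(Q+1)^{-d}$ of each other. The difference $m\ne0$ of the two vectors satisfies $\|m\cdot\omega\|+\delta'|m|_1\le(d+1)(\delta')^{d/(d+1)}$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:circle}}]
\emph{Upper bound.} Put $\alpha=q_-\omega-p_-$ and $\beta=p_+-q_+\omega$. Then $0<\alpha\le q_-\zeta$ and $0<\beta\le q_+\zeta$. Consecutive Farey fractions satisfy $p_+q_--p_-q_+=1$, so $q_-\beta+q_+\alpha=1$. Consider the arcs
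\begin{align*}
&[0,\beta)+k\omega,&&0\le k<q_-,\\
&[\beta,\alpha+\beta)+k\omega,&&0\le k<q_+ .
\end{align*}
The rotation sends the last arcs of the two families to $[\alpha,\alpha+\beta)$ and $[0,\alpha)$. The union of all the arcs is thus forward invariant. It contains an arc and $\omega$ is irrational, so it is the whole circle. The total length is $1$, so these half-open arcs are disjoint.

Let cell $k$ be the union of the arcs with index $k$. It is a single arc inside $[0,\alpha+\beta)+k\omega$, and there are $\max\{q_-,q_+\}\le N$ cells. The transitions are $k\to k+1$ and $q_\pm-1\to0$. Each transition $k\to k'$ satisfies $\|(k'-k-1)\omega\|\le\zeta(k+1-k')$. Summing along a path, the error at time $t$ is at most $\alpha+\beta+\zeta(t+N)\le\zeta(t+3N)$. Hence $\Delta\le\zeta^2(l+3N)^3/(3l)$ everywhere.

\emph{Lower bound.} Take a partition-based abstraction with at most $N$ states, and put $\eps=1/100$. An inaccurate point has $\Delta>\eps^2\ge l^2\zeta^2$, so it suffices to bound $\Delta$ at almost every accurate point $\theta$. Lemma~\ref{lem:cycles} applies, since $N\le l/4$.

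Almost every $\theta$ is a density point of its cell $Y$. By ergodicity, almost every forward orbit visits each set of positive measure that is the intersection of a cell with an arc with rational endpoints. So, for almost every $\theta$, the orbit returns to $Y$ inside $(\theta,\theta+\frac12)$ and also inside $(\theta-\frac12,\theta)$. At a return time we have $k_t=0$ and $E_t=e(t)$. Hence $E_t$ takes both signs.

Let $t+1$ be the first time at which $E_{t+1}>0$. This step erases a cycle of some length $q\le N$ with $e(q)>0$. Since $e(q)/q=\omega-p/q$ for an integer $p$, we have
\[
e(q)/q\ge\omega-p_-/q_- .
\]
The state at position $j$ of $\gamma_t$ equals $y_{t'}$ for some $t'\le t$ with $k_{t'}=j$. Its cell contains the point $\theta+t'\omega=\theta+j\omega+E_{t'}$, where $-2\eps\le E_{t'}\le0$.

Run along $\gamma_t$ and then repeatedly around the erased cycle, always selecting these points. At a time $u<l$, the path is at a position $j<N$, with $u=j+iq$ for some integer $i\ge0$. The true state differs from the selected point by $i\,e(q)-E_{t'}$ modulo $1$. This number lies between $i\,e(q)$ and $48\eps+2\eps=\frac12$, so it equals their distance. Since $iq\ge u-N+1$, the distance is at least $(u-N+1)(\omega-p_-/q_-)$.

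The first time at which $E_t<0$ gives, in the same way, a path for which $p_+/q_+-\omega$ replaces $\omega-p_-/q_-$. Taking the worse of the two paths,
\[
\Delta(\theta)\ge\frac{\zeta^2}l\sum_{i=0}^{l-N}i^2\ge\frac{\zeta^2(l-N)^3}{3l}.\qedhere
\]
\end{proof}

\end{document}
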